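# Minimax Change-Point Estimation for Factor Models with Many Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a break can be dated in a factor model for $p$ time series of length $n$, when the noise has bounded variances but arbitrary cross-sectional correlation. The factors are stationary and mixing, the noise is i.i.d. over time, both satisfy fourth-moment conditions, and the break is away from the ends of the sample. Given lower bounds on the leading $k\le\min(n/\log n,\,p/32)$ singular values of the jump in the lag-one autocovariance, we determine the minimax rate and the detection boundary up to constants. For a fixed number of factors of strength $p^{1-\delta}$, Liu and Zhang (2019) estimated the break fraction at the rate $\psi=p^{\delta}n^{-1/2}$. With order $k$ such factors and separated loading spaces, we show that the optimal rate is $\psi^2/k^3+\psi^4/k^4$, truncated to $[1/n,1]$. The break can therefore be dated consistently when $\sqrt k\ll\psi\ll k$, although no estimator of the loading space is uniformly consistent there.

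## 1 Introduction

Factor models describe a large panel of time series through a smaller number of latent processes. In the formulation of Lam, Yao and Bathia (2011), the factors carry all the serial dependence and the noise is white. The noise may then be as strongly correlated across series as its variances permit. Its covariance matrix can have an eigenvalue of order $p$, which dominates every weak factor.

Liu and Zhang (2019) introduced a change point into this model. For a fixed number of factors whose loadings have squared norm of order $p^{1-\delta}$, they proved that the break fraction and the loading spaces can both be estimated at the rate
$$\psi=p^{\delta}n^{-1/2},$$
provided that $\psi\to0$. Jia, Hu and Gao (2026) obtained upper bounds for a related criterion based on canonical correlations. For weakly correlated noise, break dates were studied by Baltagi, Kao and Wang (2017), Bai, Han and Shi (2020), and Duan, Bai and Han (2023). Gurdogan and Menz (2026) allowed general errors of spectral size $o(p)$, with a fixed number of pervasive factors. The closest lower bound known to us is that of Wang, Yu and Rinaldo (2021), who localized a covariance change in independent data optimally up to logarithms. They measured both the jump and the noise in operator norm, so their rate does not reflect how many directions change.

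That number matters here, because noise with bounded variances has total variance $O(p)$. It can conceal one weak factor effectively, but it must spread itself thinly to conceal many. We therefore let the number of factors grow, as Li, Li and Shi (2017) did for models without a break, and we let their strengths differ. Suppose that the $j$-th singular value of the jump in the lag-one autocovariance is at least $ps_j$ for $j\le k$, and define
$$J=\min_{0\le m\le k}\Bigg\{\Big(\sum_{j\le m}s_j^{2/3}\Big)^3+n\Big(\sum_{m<j\le k}j^{-1/5}s_j^{4/5}\Big)^5\Bigg\}.\tag{1}$$
Under the stationarity, mixing and moment conditions of Appendix A.1, and for $k\le\min(n/\log n,\,p/32)$, we prove that the minimax error is of order $1/J$ observations, truncated to $[1,n]$. The break is consistently detectable if and only if $nJ\to\infty$. No logarithm is lost in either statement. An estimator that knows neither the $s_j$ nor the number of factors attains the rate whenever $nJ/\log n\to\infty$. We are not aware of an earlier minimax rate for this model with a growing number of factors.

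Several ingredients are borrowed. Removing dominant noise directions appears in Aoshima and Yata (2018) and Gao and Tsay (2022). Estimating a projection on a split sample follows Wang and Samworth (2018). Our second-moment calculation is of the kind used by Cai and Ma (2013). The exponent $2/3$ also occurs in the identity testing problem of Valiant and Valiant (2017).

Section 2 presents the model, the lower bound and an estimator that attains it. Section 3 treats testing. Section 4 evaluates the rate for equal and for decaying strengths, and Section 5 concludes. Conditions and proofs are collected in the Appendix.

## 2 The Model and Its Optimal Estimation Rate

### 2.1 Change-Point Factor Model with Many Factors

For $i=1,2$, let $y_{t,i}=A_ix_{t,i}+\varepsilon_t$. Here $A_i$ is a $p\times k_i$ loading matrix, $x_{t,i}$ is a latent process with identity covariance, and $\varepsilon_t$ is noise with covariance $\Sigma$. We observe
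$$y_t=y_{t,1}\quad(1\le t\le r_0),\qquad y_t=y_{t,2}\quad(r_0<t\le n),$$
and we put $\gamma_0=r_0/n$. It is convenient to rescale by $z_t=p^{-1/2}y_t$ and $z_{t,i}=p^{-1/2}y_{t,i}$. The jump is
$$\Delta=\Gamma_1-\Gamma_2,\qquad \Gamma_i=\mathrm E(z_{t,i}z_{t+1,i}').$$

We call $s=(s_1,\dots,s_k)$ an *admissible profile* if
$$s_1\ge\dots\ge s_k>0,\qquad \sum_js_j\le1,\qquad k\le\min(n/\log n,\ p/32).$$
The bound on the sum is a normalization, since Conditions 1 and 4 in Appendix A.1 already bound the sum of the singular values of $\Delta$. Let $\mathcal P(s)$ be the class of models that satisfy Conditions 1–4 and
$$\sigma_j(\Delta)\ge s_j,\qquad j=1,\dots,k.$$
This class allows unequal numbers of factors, mixed strengths within a regime, small rotations and nested loading spaces.

Throughout, $\sigma_j(H)$ is the $j$-th largest singular value, $\|H\|_2$ and $\|H\|_F$ are the operator and Frobenius norms, and $\langle H,M\rangle=\mathrm{tr}(H'M)$. If $\Pi_1,\Pi_2$ project onto spaces of dimensions $k_1,k_2$, the distance used by Liu and Zhang (2019) is
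$$\mathcal D(\Pi_1,\Pi_2)=\{1-\mathrm{tr}(\Pi_1\Pi_2)/\min(k_1,k_2)\}^{1/2}.$$
From now on, $\Pi_i$ projects onto the column space of $A_i$. The positive constants $c$ and $C$ depend only on the constants $K$ and $\eta$ of Appendix A.1, and $n$ is assumed to exceed such a constant. We call $R$ the *minimax rate* over a class if some estimator has $|\hat\gamma-\gamma_0|+1/n=O_p(R)$ uniformly over the class, and none has $o_p(R)$ uniformly.

### 2.2 A Lower Bound for the Change Point Location

**Theorem 1.** *Let $s$ be admissible and let $J$ be given by (1). For every integer $L$ with $1\le L\le\min(n/4,\ c/J)$,*
$$\inf_{\hat r}\ \sup_{P\in\mathcal P(s)}P(|\hat r-r_0|\ge L/2)\ge1/3 .$$
*The bound still holds over the Gaussian models in $\mathcal P(s)$ in which $\Sigma$ is known, both factor processes have the same known law, $A_1'A_1=A_2'A_2$ is known, and $\mathcal D(\Pi_1,\Pi_2)\ge1/2$.*

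The infimum covers all estimators, including those that use contemporaneous covariances or higher lags. In the difficult models, only the orientation of the loadings changes.

Formula (1) can be read informally as follows. If the noise puts a share $w_j$ of its variance on the $j$-th direction, the signal-to-noise ratio there is $\theta_j=s_j/w_j$. A direction that can be learned from the sample contributes $\theta_j^2$ to the information per observation. One that cannot be learned still contributes $n\theta_j^4/j$. Up to constants, $J$ is the least total that the noise can achieve by choosing the shares.

The main difficulty in the proof is that the break may be easy to detect while its directions cannot be learned. The two mixture distributions to be compared are then both far from white noise. We handle this through the concavity of the block entropy of a stationary process, which converts a bound for the whole sample into a bound for $L$ observations.

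### 2.3 Attaining the Lower Bound

Let $N=\lfloor\eta n/12\rfloor$. For $\nu=1,\dots,5$, define a pair of time segments by
$$I_{\nu,1}=\{2(\nu-1)N+1,\dots,(2\nu-1)N\},\qquad I_{\nu,2}=\{n-t:\ t\in I_{\nu,1}\}.$$
The segment $I_{\nu,i}$ lies in regime $i$. Put
$$\hat\Omega=\frac1N\sum_{t\in I_{1,1}\cup I_{1,2}}z_tz_t',\qquad \hat\Gamma_{\nu,i}=\frac1N\sum_{t\in I_{\nu,i}}z_tz_{t+1}',\qquad \hat\Delta_\nu=\hat\Gamma_{\nu,1}-\hat\Gamma_{\nu,2}.$$

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat\Omega$, with $\hat\lambda_j=0$ for $j>p$, and let $D=\lfloor\log_2(n/\log n)\rfloor$. For $0\le l\le D$, let $P_l$ project onto the eigenvectors of index at least $2^l$, and set $P_{D+1}=0$. Define
$$S_l(H)=P_lHP_l-P_{l+1}HP_{l+1},\qquad d_l=4^l/n,$$
$$b_l=\sum_{h=0}^{D}2^{-|l-h|/4}\,2^{h}(\hat\lambda_{2^{h}}+2^{-D}),\qquad \Lambda_l=2^{-l}b_l .$$
The maps $S_l$ are mutually orthogonal projections on the space of matrices. The number $\Lambda_l$ is a smoothed estimate of the largest variance that remains after $2^l-1$ principal components are removed.

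Given weights $\omega_0,\dots,\omega_D\ge0$, we form the contrast
$$\hat H=\sum_{l=0}^D\omega_l\Lambda_l^{-2}S_l(\hat\Delta_4).$$
Our estimator is $\hat\gamma=\hat r/n$, where
$$\hat r=\mathop{\rm argmax}_{11N\le r<n-11N}\ \sum_{t=11N}^{r}\Big\{z_t'\hat Hz_{t+1}-\tfrac12\langle\hat H,\hat\Gamma_{5,1}+\hat\Gamma_{5,2}\rangle\Big\}.\tag{2}$$

We consider two choices of weights. For the first, let $G_l=\{2^{l+1}-1,\dots,2^{l+2}-2\}$, set $s_j=0$ for $j>k$, and put
$$a_l=\Lambda_l^{-2}\sum_{j\in G_l}s_j^2,\qquad u_l=\min(1,a_l/d_l),\qquad \omega_l=\sum_{h\le l}u_h(\Lambda_l/\Lambda_h)^2.\tag{3}$$
The second does not use the profile. With $x^+=\max(x,0)$, it is
$$\hat e_l=\Lambda_l^{-2}\langle S_l(\hat\Delta_2),\hat\Delta_3\rangle,\qquad \omega_l=\frac{\hat e_l^{\,+}}{\hat e_l^{\,+}+d_l}.\tag{4}$$

**Theorem 2.** *Let $s$ be admissible. For every model in $\mathcal P(s)$ and every integer $1\le L\le n$, the estimator (2) with weights (3) satisfies*
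$$P(|\hat r-r_0|>L)\le\frac{C}{LJ}+\frac Cn .$$
*With weights (4), the same bound holds after adding $C\log n/(nJ)$.*

By Theorems 1 and 2, the minimax rate over $\mathcal P(s)$ is
$$\min\Big\{1,\ \frac1n+\frac1{nJ}\Big\}.\tag{5}$$
The single estimator given by (2) and (4) attains (5) along every sequence of admissible profiles with $nJ/\log n\to\infty$. It requires one eigendecomposition, and it estimates neither the loading spaces nor their dimensions.

## 3 Testing for a Change Point

Let $\mathcal P_0$ consist of the models that satisfy Conditions 1–4 with $A_1=A_2$ and $x_{t,1}=x_{t,2}$. Using the weights (3), set $\hat J=\sum_lu_la_l$, and reject $\mathcal P_0$ when
$$\langle\hat H,\hat\Delta_5\rangle>\hat J/2.\tag{6}$$

**Theorem 3.** *Let $s$ be admissible. The error probabilities of the test (6) over $\mathcal P_0$ and over $\mathcal P(s)$ are at most $C/(nJ)+C/n$. If $nJ\le c$, then for every test the two worst-case error probabilities sum to at least $3/4$.*

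Uniformly consistent testing and uniformly consistent estimation of $\gamma_0$ are thus possible under the same condition, namely $nJ\to\infty$.

## 4 Examples

### 4.1 The Case of Equal Strengths

Let $0\le\delta\le1$ and $k\le\min(p^\delta,\ n/\log n,\ p/32)$. Let $\mathcal P_\delta(k)$ consist of the models that satisfy Conditions 1–4, have $\mathcal D(\Pi_1,\Pi_2)\ge1/K$, and satisfy, for $i=1,2$,
$$k\le k_i\le Kk,\qquad p^{1-\delta}I\preceq A_i'A_i\preceq Kp^{1-\delta}I,\qquad \sigma_{k_i}\{\mathrm E(x_{t,i}x_{t+1,i}')\}\ge1/K .$$
These are the separation, strength and autocovariance requirements of Liu and Zhang (2019), with one lag, a common strength and order $k$ factors. Up to a constant, the restriction $k\le p^\delta$ is forced by Condition 4.

**Corollary 1.** *The minimax rate over $\mathcal P_\delta(k)$ is*
$$\min\Big\{1,\ \frac1n+\frac{\psi^2}{k^3}+\frac{\psi^4}{k^4}\Big\}.$$

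For fixed $k$, the rate $\psi$ can be improved to $\psi^2$ and no further. For growing $k$, the term $\psi^2$ is divided by $k^3$. One factor of $k$ comes from adding information over directions, and $k^2$ comes from the dilution of the noise. Consistency requires only $\psi=o(k)$. The quartic term exceeds the quadratic one when $\psi>\sqrt k$, and the next result shows that the loading space cannot be recovered beyond that order.

**Proposition 1.** *Suppose that $\psi\ge C\sqrt k$. Then every estimated projection $\hat\Pi$ of the correct rank $k_1$ satisfies*
$$\sup_{\mathcal P_\delta(k)}\mathrm E\,\mathcal D^2(\hat\Pi,\Pi_1)\ge1/4,$$
*even when $r_0$, $k_1$ and $\Sigma$ are known.*

For example, take $n=p$, $\delta=3/4$ and $k\asymp p^{1/3}$. Then $\psi=p^{1/4}$ diverges and no estimator of the loading space is uniformly consistent. Nevertheless, $\gamma_0$ can be estimated at the rate $p^{-1/3}$.

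### 4.2 The Case of Decaying Strengths

**Corollary 2.** *Fix $\alpha>1$. Let $s$ be admissible with $s_j\asymp p^{-\delta}j^{-\alpha}$ uniformly in $j\le k$. Suppose that $\psi\le1/2$ and $k\ge2\lceil\psi^{-2/(2\alpha-1)}\rceil$. Then the minimax rate over $\mathcal P(s)$ is $1/n+R_\alpha$, where*
$$R_\alpha=\begin{cases}\psi^{4/(2\alpha-1)},&1<\alpha<3/2,\\ \psi^2/\log^3(1/\psi),&\alpha=3/2,\\ \psi^2,&\alpha>3/2.\end{cases}$$

For $\alpha>3/2$, the leading direction determines the rate. For $\alpha<3/2$, the many weaker directions are more informative, and every exponent between 2 and 4 occurs. If the singular values of $\Delta$ equal the profile, then its operator, Frobenius and nuclear norms are all of order $p^{-\delta}$ for every $\alpha>1$. Hence none of these norms determines the rate.

## 5 Conclusion

We have determined, up to constants, the optimal accuracy for dating and detecting a break under unrestricted cross-sectional correlation, for every admissible profile of the jump. The answer is given by (1), and it improves quickly as the jump spreads over more directions.

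Our conditions are not nested with those of Liu and Zhang (2019). We allow many factors of different strengths and need no eigenvalue gaps. On the other hand, our upper bounds use lag one, stationary factors with stronger mixing, and i.i.d. noise with fourth moments. We have not determined the cost of not knowing the profile when $nJ$ is between a constant and $\log n$.

## Appendix A.1 Regularity Conditions

Fix $K\ge64$ and $0<\eta\le1/4$, and write $x_t=(x_{t,1},x_{t,2})$. Let $\rho(h)$ be the maximal correlation between square-integrable functions of $(x_t)_{t\le0}$ and of $(x_t)_{t\ge h}$. Let $\beta(h)$ be the total variation distance between the joint law of these two sequences and the product of their laws.

**Condition 1.** The process $(x_t)$ is strictly stationary with mean zero, and $\mathrm{var}(x_{t,i})=I$. Moreover, $\sum_{h\ge1}\rho(h)\le K$, and $\beta(h)\le Kne^{-h/K}$ for $h\ge1$.

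**Condition 2.** For $i=1,2$, all vectors $u$ and all matrices $H$,
$$\mathrm E(u'x_{t,i})^4\le K\|u\|_2^4,\qquad \mathrm{var}(x_{t,i}'Hx_{t+1,i})\le K\|H\|_F^2 .$$

**Condition 3.** The $\varepsilon_t$ are i.i.d. with mean zero and are independent of the factors. The entries of $\Sigma$ are bounded by $K$, and $\mathrm E(u'\varepsilon_t)^4\le K(u'\Sigma u)^2$ for all $u$.

**Condition 4.** $\|A_i\|_F^2\le Kp$ for $i=1,2$, and $\eta n\le r_0\le(1-\eta)n$.

Condition 2 holds for all Gaussian factor processes. For a bounded number of factors, it amounts to bounded fourth moments. The factor $n$ in Condition 1 accommodates up to $n$ independent Gaussian AR(1) factors with coefficients bounded away from $\pm1$.

## Appendix A.2 Lemmas and Proofs

We use the symmetrization, contraction, bounded differences and Pinsker inequalities, and the variational formula for relative entropy; see Boucheron, Lugosi and Massart (2013). For a nonincreasing nonnegative sequence, we often use
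$$\sum_{l\ge0}2^lx_{2^l}\le2\sum_{j\ge1}x_j.\tag{7}$$

We also need two facts about a Haar matrix $O$ in $SO(m)$, $m\ge3$. First, if $F$ is $\ell$-Lipschitz in the Frobenius norm, then
$$\mathrm E\exp\{F(O)-\mathrm EF(O)\}\le\exp(C\ell^2/m)\tag{8}$$
with an absolute constant $C$ (Meckes, 2019, Chapter 5). Second, conjugation acts irreducibly on the traceless symmetric matrices. For such a matrix $M$, Schur's lemma gives
$$\mathrm E(OMO')=0,\qquad \mathrm E\langle M,OMO'\rangle^2=\frac{\|M\|_F^4}{m(m+1)/2-1}.\tag{9}$$

Let $\Omega_i=\mathrm{var}(z_{t,i})$ and $\Omega=\Omega_1+\Omega_2$, so that $\mathrm{tr}\,\Omega\le4K$. For $x>0$ and $j\le k$, put
$$w_j(x)=\min\Big\{\Big(\frac{s_j^2}{x}\Big)^{1/3},\ \Big(\frac{ns_j^4}{jx}\Big)^{1/5}\Big\}.$$

**Lemma 1.** *We have $\sum_jw_j(J)\le2$. If $\sum_jw_j(x)\le B$, then $J\le(B^3+B^5)x$.*

*Proof.* Let $m$ attain the minimum in (1). Bound $w_j(J)$ by its first term for $j\le m$ and by its second for $j>m$. Each of the two resulting sums is at most one.

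For the second claim, the ratio of the first term of $w_j(x)$ to the second is proportional to $j^{1/5}s_j^{-2/15}$, which increases with $j$. The first term is therefore the smaller one on an initial segment $j\le m$. For this $m$, the two terms in (1) are at most $B^3x$ and $B^5x$. ∎

**Lemma 2.** *For a fixed matrix $H$, let $\xi_{t,i}=z_{t,i}'Hz_{t+1,i}-\langle H,\Gamma_i\rangle$. Under Conditions 1–3,*
$$\mathrm E\max_{m\le M}\Big(\sum_{t=1}^m\xi_{t,i}\Big)^2\le CM\|\Omega^{1/2}H\Omega^{1/2}\|_F^2 .$$
*The same bound holds for sums taken backward from a fixed time.*

*Proof.* Let $V=A_iA_i'/p$ and $W=\Sigma/p$, and expand $z_{t,i}'Hz_{t+1,i}$ into four terms. By Condition 2, the term containing only factors has variance at most $K\,\mathrm{tr}(HVH'V)$. By independence, the other three have second moments $\mathrm{tr}(HWH'V)$, $\mathrm{tr}(HVH'W)$ and $\mathrm{tr}(HWH'W)$. Since $V,W\preceq\Omega$, we obtain $\mathrm E\xi_{t,i}^2\le C\|\Omega^{1/2}H\Omega^{1/2}\|_F^2$.

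We now use the martingale decomposition of McLeish (1975). Let $\mathcal F_t$ be generated by the factors and the noise up to time $t$. For $h\ge2$, the terms containing noise have conditional mean zero given $\mathcal F_{t+1-h}$. Hence
$$\|\mathrm E(\xi_{t,i}\mid\mathcal F_{t+1-h})\|_{L^2}\le\rho(h-1)\|\xi_{t,i}\|_{L^2},$$
and in $L^2$ we have
$$\xi_{t,i}=\sum_{h\ge0}\{\mathrm E(\xi_{t,i}\mid\mathcal F_{t+1-h})-\mathrm E(\xi_{t,i}\mid\mathcal F_{t-h})\}.$$
For each $h$, the summands are martingale differences in $t$. The inequalities of Doob and Minkowski bound the $L^2$ norm of the maximal partial sum by $2\sqrt M(2+K)\|\xi_{t,i}\|_{L^2}$. A backward sum is a difference of two forward sums. ∎

**Lemma 3.** *Under Conditions 1–4, the event*
$$\mathcal E=\{\mathrm{tr}\,\hat\Omega\le C,\quad \Omega\preceq C(\hat\Omega+2^{-D}I)\}$$
*has probability at least $1-C/n$.*

*Proof.* It suffices to treat each regime $i$ separately. Conditions 2 and 3 give
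$$\mathrm E(u'z_{t,i})^4\le4K(u'\Omega_iu)^2.\tag{10}$$
Applying this to the coordinates shows that $\mathrm E\|z_{t,i}\|_2^4\le C$. Conditioning on the factors shows that the lag-$h$ autocovariance of $\|z_{t,i}\|_2^2$ is at most $C\rho(h)$ in absolute value for $h\geq1$. Chebyshev's inequality now gives the trace bound.

For the matrix inequality, we use the small-ball method of Koltchinskii and Mendelson (2015). Split $I_{1,i}$ into its residue classes modulo $g=\lceil4K\log n\rceil$. Each class has size $M\ge cn/\log n$. Its law is within $n\beta(g)\le Kn^{-2}$ of that of an i.i.d. sample $z_1,\dots,z_M$.

For such a sample, let $\tau=C_12^{-D}$ and $\phi(x)=\min(|x|,1)$, and define
$$U=\{u:\ u'\Omega_iu+\tau\|u\|_2^2=1\},\qquad Y=\sup_{u\in U}\Big\{\mathrm E\phi(u'z_1)-\frac1M\sum_t\phi(u'z_t)\Big\}.$$
By (10) and the Paley–Zygmund inequality, $\mathrm E\phi(u'z_1)\ge c_0(u'\Omega_iu)^{1/2}$ on $U$. Since $\|u\|_2\le\tau^{-1/2}$ on $U$, symmetrization and contraction give
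$$\mathrm EY\le2\{\mathrm{tr}\,\Omega_i/(\tau M)\}^{1/2}.$$
As $\tau M\ge cC_1$, this is at most $c_0/8$ for a large constant $C_1$. By the bounded differences inequality, $Y\le c_0/4$ with probability at least $1-e^{-cM}$.

On that event, each $u\in U$ satisfies either $\tau\|u\|_2^2\ge3/4$ or $u'\Omega_iu\ge1/4$. In the latter case, $\{M^{-1}\sum_t(u'z_t)^2\}^{1/2}\ge c_0/4$. By homogeneity,
$$\Omega_i\preceq C\Big(\frac1M\sum_tz_tz_t'+\tau I\Big).$$
Take a union bound over the $g$ classes and average the resulting inequalities. ∎

The procedures use ten boundary segments and one central segment, separated by time gaps of at least $N$. Their joint law is within $10\beta(N)\le C/n$ of the product of their laws. In Lemma 4 and in the proofs of the upper bounds, we work under this product law and condition on the first pair of segments, assuming that $\mathcal E$ holds. These reductions cost at most $C/n$ in probability.

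The definition of $b_l$ gives $b_l\le2^{|l-h|/4}b_h$. Together with (7), it yields
$$\sum_lb_l\le C,\qquad \Lambda_l\ge\hat\lambda_{2^l}+2^{-D},\qquad \Lambda_l\le2^{-3(l-h)/4}\Lambda_h\quad(h\le l).\tag{11}$$
Define
$$e_l=\Lambda_l^{-2}\|S_l(\Delta)\|_F^2,\qquad \mu(\omega)=\sum_l\omega_le_l,\qquad v(\omega)=\sum_l\omega_l^2(e_l+d_l).$$

**Lemma 4.** *We have $\mathrm E(\hat e_l-e_l)^2\le C(e_l+d_l)/n$. Conditionally also on the second and third pairs of segments, either choice of weights satisfies*
$$\mathrm E\|\Omega^{1/2}\hat H\Omega^{1/2}\|_F^2\le Cv(\omega),$$
$$\mathrm E\{\langle\hat H,\Delta\rangle-\mu(\omega)\}^2+\sum_{i=1}^2\mathrm E\langle\hat H,\hat\Gamma_{5,i}-\Gamma_i\rangle^2\le Cv(\omega)/n .$$

*Proof.* Put
$$\bar\Omega=\sum_{l<D}\Lambda_l(P_l-P_{l+1})+P_D\Omega P_D,\qquad \|H\|_*=\|\bar\Omega^{1/2}H\bar\Omega^{1/2}\|_F .$$
By $\mathcal E$ and (11),
$$\Omega\preceq2(I-P_D)\Omega(I-P_D)+2P_D\Omega P_D\preceq C\bar\Omega .$$
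Therefore $\|\Omega^{1/2}H\Omega^{1/2}\|_F\le C\|H\|_*$. We also have $\|P_D\Omega P_D\|_2\le C\Lambda_D$ and $\mathrm{tr}\,\Omega\le C\le C2^D\Lambda_D$. The matrix $\bar\Omega$ commutes with every $P_l$, so (11) gives
$$\|P_l\bar\Omega\|_2\le C\Lambda_l,\qquad \|P_l\bar\Omega\|_F^2\le C\sum_{h\ge l}2^h\Lambda_h^2\le C2^l\Lambda_l^2 .$$
The same commutation shows that
$$\|H\|_*^2=\sum_l\|S_l(H)\|_*^2,\qquad \|S_l(\Delta)\|_*^2\le C\Lambda_l^4e_l.\tag{12}$$

Let $Z_\nu=\hat\Delta_\nu-\Delta$ for $\nu\ge2$. By Lemma 2, for fixed $H$,
$$\mathrm E\langle H,\hat\Gamma_{\nu,i}-\Gamma_i\rangle^2+\mathrm E\langle H,Z_\nu\rangle^2\le C\|H\|_*^2/n.\tag{13}$$
Let $(g_j)$ be an orthonormal eigenbasis of $\bar\Omega$ on the range of $P_l$, with eigenvalues $\kappa_j$. Applying (13) to $H=g_jg_m'$ yields
$$\mathrm E\|S_l(Z_\nu)\|_*^2\le\sum_{j,m}\kappa_j\kappa_m\mathrm E(g_j'Z_\nu g_m)^2\le\frac Cn\Big(\sum_j\kappa_j^2\Big)^2\le C\Lambda_l^4d_l .$$
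Thus
$$\mathrm E\|S_l(\hat\Delta_\nu)\|_*^2\le C\Lambda_l^4(e_l+d_l).\tag{14}$$

The first claim follows from (12)–(14), independence, and the identity
$$\Lambda_l^2(\hat e_l-e_l)=\langle S_l(\Delta),Z_2\rangle+\langle S_l(\hat\Delta_2),Z_3\rangle .$$
Next, (12) and (14) give $\mathrm E\|\hat H\|_*^2\le Cv(\omega)$. Together with (13), this also bounds the terms involving $\hat\Gamma_{5,i}$. Finally, apply (12) and (13) to
$$\langle\hat H,\Delta\rangle-\mu(\omega)=\Big\langle\sum_l\omega_l\Lambda_l^{-2}S_l(\Delta),\ Z_4\Big\rangle .\qquad∎$$

**Lemma 5.** *On $\mathcal E$, the weights (3) satisfy $\hat J\ge cJ$ and $\sum_l\omega_l^2d_l\le C\hat J$. If the model belongs to $\mathcal P(s)$, then also $\mu(\omega)\ge\hat J$ and $v(\omega)\le C\mu(\omega)$.*

*Proof.* The groups $G_0,\dots,G_D$ cover $\{1,\dots,k\}$. The group $G_l$ has $2^{l+1}$ elements, each at least $2^l$. Hölder's inequality gives
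$$\sum_{j\in G_l}s_j^{2/3}\le2b_l^{2/3}a_l^{1/3},\qquad \sum_{j\in G_l}(ns_j^4/j)^{1/5}\le2b_l^{4/5}(a_l^2/d_l)^{1/5}.$$
Use the first bound when $a_l\ge d_l$ and the second otherwise. Since $\hat J=\sum_l\min(a_l,a_l^2/d_l)$, another application of Hölder's inequality yields
$$\sum_jw_j(\hat J)\le2\Big(\sum_lb_l\Big)^{2/3}+2\Big(\sum_lb_l\Big)^{4/5}\le C .$$
Lemma 1 now gives $\hat J\ge cJ$.

By (11), $\omega_l\le\sum_{h\le l}2^{-3(l-h)/2}u_h$. Hence $\omega_l\le2$ and
$$2^l\omega_l\le\sum_{h\le l}2^{-(l-h)/2}\,2^hu_h .$$
Young's convolution inequality and $u_ld_l\le a_l$ give $\sum_l\omega_l^2d_l\le C\sum_lu_l^2d_l\le C\hat J$.

The matrix $\Delta-P_h\Delta P_h$ has rank at most $2(2^h-1)$. For a model in $\mathcal P(s)$, the Eckart–Young theorem therefore gives
$$\sum_{l\ge h}\Lambda_l^2e_l=\|P_h\Delta P_h\|_F^2\ge\sum_{j\ge2^{h+1}-1}s_j^2\ge\Lambda_h^2a_h .$$
It follows that
$$\mu(\omega)=\sum_hu_h\Lambda_h^{-2}\sum_{l\ge h}\Lambda_l^2e_l\ge\hat J,$$
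and then $v(\omega)\le2\mu(\omega)+C\hat J\le C\mu(\omega)$. ∎

We now construct the models for the lower bounds. A *block* with parameters $(q,\varsigma,\lambda)$ and rotation $O\in SO(4q)$ is the process
$$z_t=2\sqrt\varsigma\;O\binom{x_t}{0}+\sqrt\lambda\,\epsilon_t\in\mathbb R^{4q}.$$
Here the $\epsilon_t$ are i.i.d. standard Gaussian vectors, independent of $x_t\in\mathbb R^{2q}$. The coordinates of $x_t$ are independent moving averages of standard Gaussian innovations. The first $q$ have the form $(\zeta_t+\zeta_{t-1})/\sqrt2$, and the others have the form $(\zeta_t-\zeta_{t-1})/\sqrt2$. Put
$$F_0=\mathrm{diag}(I_{2q},-I_{2q}),\qquad F_1=\mathrm{diag}(I_q,-I_q,0_{2q}),\qquad \theta=\frac{2\varsigma}{\lambda+2\varsigma}.$$
Both $F_0$ and $F_1$ are traceless. The covariance of $z_t$ is $(\lambda+2\varsigma)I+2\varsigma OF_0O'$, and its lag-one autocovariance is $2\varsigma OF_1O'$.

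After division by $(\lambda+2\varsigma)^{1/2}$, any $T$ consecutive observations have covariance $I+\theta B_O$, where
$$B_O=I_T\otimes OF_0O'+W_T\otimes OF_1O'$$
and $W_T$ is the adjacency matrix of a path on $T$ vertices. Note that $\|B_O\|_2\le3$.

Let $Q_T$ be the law of these rescaled observations when $O$ is Haar distributed. Let $\Phi_T$ be the standard Gaussian law of the same dimension. Define $f(T)=\mathrm{KL}(Q_T\|\Phi_T)$, with $f(0)=0$. For independent Haar matrices $O_1,O_2$, write
$$X_h=\langle O_1F_hO_1',\,O_2F_hO_2'\rangle,\qquad h=0,1 .$$

**Lemma 6.** *If $\theta\le1/6$, then*
$$f(T)\le C\min\{Tq\theta^2,\ (T^2+Tq)\theta^4\}.$$
*The increments $f(T+1)-f(T)$ are nonnegative and nondecreasing in $T$.*

*Proof.* Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, every $O$ satisfies
$$\mathrm{KL}\{N(0,I+\theta B_O)\,\|\,\Phi_T\}\le18Tq\theta^2.\tag{15}$$
Convexity of relative entropy gives the first bound.

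For the second, Jensen's inequality and a Gaussian integral give
$$f(T)\le\log\int\Big(\frac{dQ_T}{d\Phi_T}\Big)^2d\Phi_T=\log\mathrm E\det(I-\theta^2B_{O_1}B_{O_2})^{-1/2}.$$
The matrix $\theta^2B_{O_1}B_{O_2}$ has dimension $4qT$ and norm at most $9\theta^2\le1/4$. Expanding the logarithm and using $\mathrm{tr}\,W_T=0$, we get
$$-\tfrac12\log\det(I-\theta^2B_{O_1}B_{O_2})\le\tfrac12\theta^2\{TX_0+2(T-1)X_1\}+CTq\theta^4 .$$
As a function of the Haar matrix $O_1'O_2$, each $X_h$ is $4\sqrt q$-Lipschitz, and it has mean zero by (9). By (8), the exponential of the first term on the right has expectation at most $\exp(CT^2\theta^4)$. This proves the second bound.

The laws $Q_T$ are the marginals of one stationary process. Thus $f(T)$ is a constant multiple of $T$ minus the differential entropy of $T$ observations. That entropy is finite because $0\le f(T)<\infty$. Its increment is the conditional entropy of one observation given its $T$ predecessors. This is nonincreasing in $T$, by stationarity and because conditioning reduces entropy, as in Cover and Thomas (2006, Section 4.2). The increments of $f$ are therefore nondecreasing, and the first one is $f(1)\ge0$. ∎

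Given an admissible profile, take one block for each $l=0,\dots,\lfloor\log_2k\rfloor$, with
$$q_l=2^{l+2},\qquad \varsigma_l=s_{2^l},\qquad \lambda_l=w_{2^l}(J)/64 .$$
The blocks are independent. Within each block, the two regimes have independent factor processes and independent Haar rotations.

The total dimension is less than $32k\le p$, and we pad with zero coordinates. By (7) and Lemma 1, the noise in $z_t$ has total variance $\sum_l4q_l\lambda_l\le1$. Every symmetric matrix is orthogonally similar to one with constant diagonal. After a fixed rotation of $\mathbb R^p$, the noise covariance of $y_t=\sqrt p\,z_t$ therefore has all entries bounded by one. This covariance does not depend on the random rotations.

**Lemma 7.** *Suppose that $n/4\le r_0\le3n/4$. With probability at least $11/12$ over the rotations, this model belongs to $\mathcal P(s)$ and has $\mathcal D(\Pi_1,\Pi_2)\ge1/2$. Moreover,*
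$$\sum_l\min(2^l\theta_l^2,\ n\theta_l^4)\le CJ.\tag{16}$$

*Proof.* The factors are Gaussian and 1-dependent, so Conditions 1–3 hold. Condition 4 holds because $\|A_i\|_F^2=32p\sum_l2^ls_{2^l}\le64p$.

In each block, (9) gives $\mathrm EX_0^2\le2$ and $\mathrm EX_1^2\le1/2$. By Chebyshev's inequality, the bounds $X_0\le2q_l$ and $X_1\le q_l$ hold in all blocks, except with probability at most $\sum_lq_l^{-2}\le1/12$. Assume that they hold.

The jump in block $l$ is $2\varsigma_lM$, where $M=O_1F_1O_1'-O_2F_1O_2'$ satisfies
$$\|M\|_2\le2,\qquad \|M\|_F^2=4q_l-2X_1\ge2q_l .$$
If $m$ of its $4q_l$ singular values are at least $1/2$, then $4m+q_l\ge2q_l$, so $m\ge2^l$. Blocks $0,\dots,l$ thus supply at least $2^{l+1}-1$ singular values of $\Delta$ that are at least $s_{2^l}$. This proves $\sigma_j(\Delta)\ge s_j$ for every $j\le k$.

Block $l$ contributes $2q_l$ to the rank of $\Pi_i$, and it contributes $q_l+X_0/4\le3q_l/2$ to $\mathrm{tr}(\Pi_1\Pi_2)$. Hence $\mathcal D^2(\Pi_1,\Pi_2)\ge1/4$.

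Finally, write $w_j=w_j(J)$. Whichever term defines $w_j$, we have
$$\min\{(s_j/w_j)^2,\ (n/j)(s_j/w_j)^4\}\le Jw_j .$$
Since $\theta_l\le128s_{2^l}/w_{2^l}$, the left side of (16) is at most $CJ\sum_l2^lw_{2^l}\le CJ$. ∎

**Proof of Theorem 1.** The range of $L$ is empty unless $J\le c$. In that case, (16) gives $\theta_l^4\le CJ$, so $\theta_l\le1/6$ when $c$ is small.

Now let $Q_T$, $\Phi_T$ and $f(T)$ refer to all blocks together. Relative entropy adds over the independent blocks. Since $q_l\le4n$, Lemma 6 and (16) give $f(2n)\le CnJ$. The increments of $f$ are nondecreasing, so for $T+L\le n$,
$$f(T+L)-f(T)\le\frac Ln\{f(2n)-f(n)\}\le CLJ.\tag{17}$$

The data are equivalent to the rescaled block coordinates. With a break at $r$, their law averaged over the rotations is $\bar P_r=Q_r\otimes Q_{n-r}$. Take $r=\lceil n/4\rceil$, and introduce
$$Q^*=Q_r\otimes\Phi_L\otimes Q_{n-r-L}.$$
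Under $Q_{T+L}$, both the first $T$ and the last $T$ observations have law $Q_T$. Therefore
$$\mathrm{KL}(\bar P_{r+L}\|Q^*)=f(r+L)-f(r),\qquad \mathrm{KL}(\bar P_r\|Q^*)=f(n-r)-f(n-r-L).$$
By (17), Pinsker's inequality and the triangle inequality, the total variation distance between $\bar P_r$ and $\bar P_{r+L}$ is at most $C\sqrt{LJ}$. This is at most $1/6$ when $c$ is small.

Every estimator therefore satisfies
$$\bar P_r(|\hat r-r|\ge L/2)+\bar P_{r+L}(|\hat r-r-L|\ge L/2)\ge5/6 .$$
One of these probabilities is at least $5/12$. Discarding the exceptional rotations of Lemma 7 costs at most $1/12$. All remaining models have the properties listed in the theorem. ∎

**Proof of Theorem 2.** Condition on the first three pairs of segments. Write $\mu=\mu(\omega)$ and $v=v(\omega)$, and suppose that $\mu>0$. By Lemma 4, except with probability $Cv/(n\mu^2)$,
$$\langle\hat H,\Delta\rangle\ge\mu/2,\qquad |\langle\hat H,\hat\Gamma_{5,i}-\Gamma_i\rangle|\le\mu/8\quad(i=1,2).$$
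Define $\xi_{t,i}$ as in Lemma 2 with $H=\hat H$. On this event, the summand in (2) is at least $\xi_{t,1}+\mu/8$ for $t<r_0$, and at most $\xi_{t,2}-\mu/8$ for $t>r_0$.

If $\hat r>r_0+L$, compare the criterion at $\hat r$ with its value at $r_0$. If $\hat r<r_0-L$, compare it with its value at $r_0-1$. The summand at $t=r_0$ enters neither comparison. We find that, for some $m\ge L$,
$$\sum_{t=r_0+1}^{r_0+m}\xi_{t,2}\ge\frac{m\mu}8\qquad\text{or}\qquad\sum_{t=r_0-m}^{r_0-1}\xi_{t,1}\le-\frac{m\mu}8 .$$
Apply Lemma 2, conditionally on $\hat H$, to each range $2^hL\le m<2^{h+1}L$. Summing over $h\ge0$ and using Lemma 4, we obtain
$$P(|\hat r-r_0|>L)\le\frac{Cv}{L\mu^2}.\tag{18}$$
For the weights (3), Lemma 5 gives $\mu^2/v\ge cJ$. This proves the first claim.

For the second claim, put $\omega_l^*=e_l/(e_l+d_l)$ and $J^*=v(\omega^*)$. In the inner product associated with the quadratic form $v$, the number $\mu(\omega)$ is the inner product of $\omega$ and $\omega^*$. The Cauchy–Schwarz inequality, applied with the weights (3), gives $J^*\ge cJ$.

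The weights (4) satisfy
$$|\omega_l-\omega_l^*|\le\frac{|\hat e_l-e_l|}{e_l+d_l}.$$
Given the first pair of segments, Lemma 4 therefore yields $\mathrm Ev(\omega-\omega^*)\le C(D+1)/n$. Except with probability $C\log n/(nJ)$, we have $v(\omega-\omega^*)\le J^*/4$. In that case $\mu(\omega)\ge J^*/2$ and $v(\omega)\le9J^*/4$, and (18) completes the proof. ∎

**Proof of Theorem 3.** By Lemma 4,
$$\mathrm E\{\langle\hat H,\hat\Delta_5\rangle-\mu(\omega)\}^2\le Cv(\omega)/n .$$
Under $\mathcal P_0$, all $e_l$ vanish, so $\mu=0$ and $v\le C\hat J$ by Lemma 5. Under $\mathcal P(s)$, the same lemma gives $\mu\ge\hat J$ and $v\le C\mu$. In both cases $\hat J\ge cJ$, and Chebyshev's inequality gives the upper bound.

For the lower bound, use the notation from the proof of Theorem 1. The law $Q_n$ is a mixture of models in $\mathcal P_0$, and
$$\mathrm{KL}(Q_n\|\bar P_r)=f(n)-f(r)-f(n-r)\le CnJ .$$
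If $nJ\le c$, the total variation distance between these laws is at most $1/6$. By Lemma 7, the worst-case errors sum to at least $1-1/6-1/12=3/4$. ∎

**Proof of Corollary 1.** For a constant profile $s_j=\varsigma$, $j\le k$, we have
$$J\asymp\min(k^3\varsigma^2,\ nk^4\varsigma^4).\tag{19}$$
For the upper estimate, take $m=k$ or $m=0$ in (1). For the lower estimate, keep the first term when $m\ge k/2$ and the second otherwise.

With $\varsigma=p^{-\delta}$, the models retained in Lemma 7 have $8k\le k_i<16k$ and $A_i'A_i=4p^{1-\delta}I$. Their factor autocorrelations are $\pm1/2$. They therefore belong to $\mathcal P_\delta(k)$, and the proof of Theorem 1 gives the lower bound.

Conversely, take a model in $\mathcal P_\delta(k)$, and let the columns of $U$ be an orthonormal basis of its first loading space. Write $\mathcal D=\mathcal D(\Pi_1,\Pi_2)$. Then
$$\|(I-\Pi_2)U\|_F^2=k_1-\mathrm{tr}(\Pi_1\Pi_2)\ge k_1\mathcal D^2 .$$
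The $k_1$ singular values of $(I-\Pi_2)U$ are at most one. Hence at least $k_1\mathcal D^2/2$ of them are at least $\mathcal D/\sqrt2$. Since $(I-\Pi_2)\Delta=(I-\Pi_2)\Gamma_1$,
$$\sigma_j(\Delta)\ge K^{-1}p^{-\delta}\sigma_j\{(I-\Pi_2)U\}\ge cp^{-\delta},\qquad j\le\lceil k/(2K^2)\rceil .$$
Theorem 2 and (19) give the upper bound. ∎

**Proof of Proposition 1.** Use a single block with $q=4k$, $\varsigma=p^{-\delta}$ and $\lambda=1/(16k)$. Embed it in $\mathbb R^p$ as before, with independent regimes. The model belongs to $\mathcal P_\delta(k)$ when $X_0\le2q$, which has probability at least $31/32$. Also,
$$\theta\le32kp^{-\delta}=\frac{32k}{\psi\sqrt n}\le\frac16$$
when $\psi\ge C\sqrt k$ with $C$ large. The observations after the break are independent of $O_1$ and of the earlier observations. By (15), the mutual information $\mathcal I$ between $O_1$ and the data is therefore at most $18nq\theta^2\le Ck^3/\psi^2$.

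Let $M$ be the compression of $\hat\Pi$ to the block. Since $\hat\Pi$ has rank $2q$, both $\mathrm{tr}\,M$ and $\|M\|_F^2$ are at most $2q$. Hence
$$\mathrm{tr}(\hat\Pi\Pi_1)\le q+Y/2,\qquad Y=\langle M,O_1F_0O_1'\rangle .$$
If $M$ were independent of $O_1$, then (8) and (9) would give $\mathrm Ee^{tY}\le e^{Ct^2}$. As in Xu and Raginsky (2017), the variational formula for relative entropy now gives $t\,\mathrm EY\le\mathcal I+Ct^2$ under the true joint law, for every $t>0$. Thus $\mathrm EY\le C\sqrt{\mathcal I}$, and
$$\mathrm E\,\mathcal D^2(\hat\Pi,\Pi_1)\ge\frac12-\frac{C\sqrt k}{\psi}.$$
Discarding the exceptional rotations costs at most $1/32$. The result follows when $\psi/\sqrt k$ exceeds a large constant. ∎

**Proof of Corollary 2.** Here constants may also depend on $\alpha$ and on those in $s_j\asymp p^{-\delta}j^{-\alpha}$. We have
$$nJ\asymp\min_{0\le m\le k}\Bigg\{\psi^{-2}\Big(\sum_{j\le m}j^{-2\alpha/3}\Big)^3+\psi^{-4}\Big(\sum_{m<j\le k}j^{-(1+4\alpha)/5}\Big)^5\Bigg\}.$$
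The first term increases with $m$ and the second decreases. For $1\le m\le k/2$, the second is of order $\psi^{-4}m^{4-4\alpha}$. Put $m_*=\lceil\psi^{-2/(2\alpha-1)}\rceil$.

If $\alpha<3/2$, both terms are of order $\psi^{-4/(2\alpha-1)}$ at $m_*$, so the minimum has that order.

If $\alpha>3/2$, the choice $m=k$ gives at most $C\psi^{-2}$, and every choice gives at least $c\psi^{-2}$.

If $\alpha=3/2$, the value at $m_*$ is at most $C\psi^{-2}\log^3(1/\psi)$. The first term is at least of that order for $m\ge\sqrt{m_*}$. The second is at least $c\psi^{-3}$ for $m<\sqrt{m_*}$.

In each case $1/(nJ)\asymp R_\alpha$, and (5) applies. ∎

## References

Aoshima, M. and Yata, K. (2018), "Two-sample tests for high-dimension, strongly spiked eigenvalue models," *Statistica Sinica*, 28, 43–62.

Bai, J., Han, X., and Shi, Y. (2020), "Estimation and inference of change points in high-dimensional factor models," *Journal of Econometrics*, 219, 66–100.

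Baltagi, B. H., Kao, C., and Wang, F. (2017), "Identification and estimation of a large factor model with structural instability," *Journal of Econometrics*, 197, 87–100.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Cai, T. T. and Ma, Z. (2013), "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, 19, 2359–2388.

Cover, T. M. and Thomas, J. A. (2006), *Elements of Information Theory*, 2nd ed., Wiley.

Duan, J., Bai, J., and Han, X. (2023), "Quasi-maximum likelihood estimation of break point in high-dimensional factor models," *Journal of Econometrics*, 233, 209–236.

Gao, Z. and Tsay, R. S. (2022), "Modeling high-dimensional time series: a factor model with dynamically dependent factors and diverging eigenvalues," *Journal of the American Statistical Association*, 117, 1398–1414.

Gurdogan, H. and Menz, G. (2026), "A sharp signal-to-noise threshold for quasi-maximum likelihood breakpoint estimation," arXiv:2609.12271.

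Jia, L., Hu, S., and Gao, Z. (2026), "Structural change detection in high-dimensional transformed factor models via canonical correlation analysis," arXiv:2606.01553.

Koltchinskii, V. and Mendelson, S. (2015), "Bounding the smallest singular value of a random matrix without concentration," *International Mathematics Research Notices*, 2015, 12991–13008.

Lam, C., Yao, Q., and Bathia, N. (2011), "Estimation of latent factors for high-dimensional time series," *Biometrika*, 98, 901–918.

Li, H., Li, Q., and Shi, Y. (2017), "Determining the number of factors when the number of factors can increase with sample size," *Journal of Econometrics*, 197, 76–86.

Liu, X. and Zhang, T. (2019), "Factor analysis for high-dimensional time series with change point," arXiv:1907.09522.

McLeish, D. L. (1975), "A maximal inequality and dependent strong laws," *The Annals of Probability*, 3, 829–839.

Meckes, E. S. (2019), *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press.

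Valiant, G. and Valiant, P. (2017), "An automatic inequality prover and instance optimal identity testing," *SIAM Journal on Computing*, 46, 429–455.

Wang, D., Yu, Y., and Rinaldo, A. (2021), "Optimal covariance change point localization in high dimensions," *Bernoulli*, 27, 554–575.

Wang, T. and Samworth, R. J. (2018), "High dimensional change point estimation via sparse projection," *Journal of the Royal Statistical Society: Series B*, 80, 57–83.

Xu, A. and Raginsky, M. (2017), "Information-theoretic analysis of generalization capability of learning algorithms," *Advances in Neural Information Processing Systems*, 30.
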